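# Sharp asymptotic regularity rates for averaged partial products of infinitely many proximal mappings in a Hilbert space, with applications

Claude

*Autonomous unpublished manuscript*

**Abstract**

Wei, Chen, Zhang and Agarwal combine infinitely many resolvents into an operator which, in a Hilbert space, reads $W=b_0I+\sum_{j\ge1}b_jQ_j\cdots Q_1$. We ask how the weights affect the iteration $x_{n+1}=Wx_n$. For resolvents of subdifferentials in a Hilbert space such that $W$ has a fixed point, the worst case of $\|x_{n+1}-x_n\|$ is determined for every weight sequence and every $n\ge1$, up to absolute constants. The rate is $O(1/n)$ for all such families exactly when the tails of the weights halve within a bounded number of indices. For $b_j\asymp(j+1)^{-1-\alpha}$, $\alpha>0$, the sharp order is $n^{-(2\alpha+1)/(2\alpha+2)}$. The upper bounds hold for nonlinear operators and are matched by linear ones. An extension to uniformly angle-bounded operators is proved, and convex minimization, variational inequalities and conditional expectations are treated as applications.

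**Keywords:** Monotone operators; Composite resolvents; Asymptotic regularity; Ritt operators; Hardy inequality; Convex minimization

## 1 Introduction

In what follows, $H$ is a real Hilbert space, $F(S)$ is the fixed point set of a mapping $S$, and $a_+=\max\{a,0\}$. We write $\asymp$ for two-sided estimates with positive constants.

The resolvent $(I+B)^{-1}$ of a maximal monotone operator $B:H\to2^H$ is single-valued, everywhere defined and non-expansive [3]. By a subdifferential we mean $B=\partial f$ with $f$ proper, convex and lower semicontinuous. Its resolvent is the proximal mapping $\operatorname{prox}_f$. Metric projections onto non-empty closed convex sets are examples.

For $\sigma\ge1$, a monotone operator $B$ is called $\sigma$-angle-bounded [4] if
$$\langle v_3-v_2,y_2-y_1\rangle\le\sigma\langle v_3-v_1,y_3-y_1\rangle\quad\text{whenever }v_i\in By_i,\ i=1,2,3. \tag{1.1}$$
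Subdifferentials satisfy (1.1) with $\sigma=1$, by cyclic monotonicity.

In 2014, Wei and Tan [2] built iterative schemes from two composite operators: an average of resolvents and an average of partial products of resolvents. In 2020, Wei et al. [1] formed these operators from infinite families and used them in a strongly convergent shrinking method in Banach spaces. In a Hilbert space, with fixed resolvent parameters absorbed into $A_i$ and $B_j$, they become
$$U=a_0I+\sum_{i=1}^\infty a_i(I+A_i)^{-1},\qquad W=\sum_{j=0}^\infty b_jT_j, \tag{1.2}$$
where
$$T_0=I,\qquad T_j=Q_j\cdots Q_1,\qquad Q_j=(I+B_j)^{-1}.$$
Thus $W$ is a string-averaging operator with nested strings. For string averaging with infinitely many operators, see [16].

The theorem of [1] accepts all positive weights with sum one, and the experiment there takes $b_j=2^{-j-1}$. Does the choice of weights matter? We study this question for the basic iteration $x_{n+1}=Wx_n$, through the residual $\|x_{n+1}-x_n\|$.

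For an averaged non-expansive mapping with a fixed point, the residual is $o(n^{-1/2})$, and the exponent cannot be improved [7]. For one proximal mapping, Brezis and Lions [6] obtained $O(1/n)$ in 1978. The forward–backward estimates of [7] cover a product of two. For subdifferentials with a common zero, $U$ is itself a proximal mapping by Moreau's theorem [5]. Its residual is therefore $O(1/n)$ for all weights.

More is known for linear operators. A power-bounded operator $S$ with $\|S^{n+1}-S^n\|=O(1/n)$ is called a Ritt operator. The 1999 work of B. and F. Delyon [8] shows that finite products of orthogonal projections are Ritt operators; see [9–11] for refinements. In 2014, Cohen, Cuny and Lin [12] treated finite convex combinations of products of conditional expectations. Dungey [15] studied infinite convex combinations of the powers of one operator. Gomilko and Tomilov [13] proved that these preserve the Ritt property for all weights, and a new proof appeared in 2026 [14]. None of these results covers (1.2), whose products have unbounded length and distinct factors.

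We allow any *weight sequence*, meaning $b_j\ge0$, $\sum_{j\ge0}b_j=1$ and $b_0<1$. Put $t_k=\sum_{j\ge k}b_j$. For $k\ge1$ with $t_k>0$, define the integer
$$\ell_k=\min\{\ell\ge1:\ 2\ell(t_k-t_{k+\ell})\ge t_k\}. \tag{1.3}$$
It measures how long the tails stay nearly constant after the index $k$. For $n\ge1$, set
$$\rho_n=\max_{k\ge1,\ t_k>0}\ \min\left\{t_k,\ \frac{\ell_k}{n},\ \sqrt{\frac{t_k}{(1-t_k)n}}\right\}, \tag{1.4}$$
where the last entry is $+\infty$ if $t_k=1$. The maximum exists because $t_k\to0$.

We prove that, over all families of subdifferentials and all $p\in F(W)$, the worst value of $\|x_{n+1}-x_n\|/\|x_0-p\|$ lies between $\rho_n/300$ and $11\rho_n$. In particular, the rate $O(1/n)$ holds for all such families if and only if
$$\text{there is an integer }d\ge1\text{ such that }t_{k+d}\le t_k/2\text{ for all }k\ge1. \tag{1.5}$$
These results concern iterates of the composite operator in a Hilbert space. No rate is claimed for the shrinking method of [1] or in other Banach spaces.

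## 2 Preliminaries

In this section the $B_j$ are arbitrary maximal monotone operators. The statement $p\in F(W)$ includes absolute convergence of the series defining $Wp$. Since each $T_j$ is non-expansive, the series then converges absolutely at every point. A common zero of the $B_j$ belongs to $F(W)$, but we do not require one to exist.

**Lemma 2.1** *Let $p\in F(W)$, $p_j=T_jp$ and $\widetilde B_jy=B_j(p_j+y)-(p_{j-1}-p_j)$. Then $0\in\widetilde B_j0$, and the corresponding composite operator is $\widetilde Wy=W(p+y)-p$. Maximal monotonicity and (1.1) are preserved. If $B_j=\partial f_j$, then $\widetilde B_j=\partial\widetilde f_j$ with $\widetilde f_j\ge0=\widetilde f_j(0)$.*

*Proof* We have $p_{j-1}-p_j\in B_jp_j$, and the graph of $\widetilde B_j$ is a translate of that of $B_j$. Its resolvent is $y\mapsto Q_j(p_{j-1}+y)-p_j$. Induction gives $\widetilde T_jy=T_j(p+y)-p_j$, and summation gives $\widetilde W$. For the last assertion, take
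$$\widetilde f_j(y)=f_j(p_j+y)-f_j(p_j)-\langle p_{j-1}-p_j,y\rangle.\qquad\square$$

For the rest of this section, assume that $0\in B_j0$ for all $j$. Then $\|T_jx\|\le\|x\|$. Write
$$u_j(x)=T_{j-1}x-T_jx\in B_jT_jx,\qquad z_j(x)=T_jx-Wx,\qquad z(x)=(z_j(x))_{j\ge0}.$$
For a sequence $z=(z_j)_{j\ge0}$ in $H$ and for $x,y\in H$, put
$$\mathcal E(z)=\sum_{j\ge0}b_j\|z_j\|^2+\sum_{j\ge1}t_j\|z_{j-1}-z_j\|^2,$$
$$M(x,y)=\sum_{j\ge1}t_j\langle u_j(x)-u_j(y),T_jx-T_jy\rangle .$$
Every term of $M(x,y)$ is non-negative.

**Lemma 2.2** *For all $x,y\in H$,*
$$\|x-y\|^2-\|Wx-Wy\|^2=\mathcal E(z(x)-z(y))+2M(x,y).$$

*Proof* Let $w_j=T_jx-T_jy$. Multiply
$$\|w_{j-1}\|^2-\|w_j\|^2=\|w_{j-1}-w_j\|^2+2\langle w_{j-1}-w_j,w_j\rangle$$
by $t_j$ and sum over $j\ge1$. All terms are non-negative, so the left-hand side sums to $\|w_0\|^2-\sum_{j\ge0}b_j\|w_j\|^2$. Now use
$$\sum_{j\ge0}b_j\|w_j\|^2=\|Wx-Wy\|^2+\sum_{j\ge0}b_j\|z_j(x)-z_j(y)\|^2.\qquad\square$$

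For $0<\tau<1$, define
$$\theta=\frac{\tau}{1-\tau},\qquad L=\max\bigl(\{1\}\cup\{\ell_k:k\ge1,\ t_k>\tau\}\bigr),\qquad c_j=\frac{(t_j-\tau)_+}{1-\tau}. \tag{2.1}$$
Then $c_0=1$, $0\le c_j\le t_j$, and only finitely many $c_j$ are non-zero.

The next lemma is a Hardy-type inequality. Its proof uses intervals on which the two parts of $\mathcal E$ balance, an idea familiar from Otelbaev's work on Sturm–Liouville operators [17].

**Lemma 2.3** *Every sequence $z$ in $H$ satisfies*
$$\sum_{j\ge1,\ t_j>\tau}t_j\|z_j\|^2\le4L^2\mathcal E(z).$$

*Proof* Starting at $k=1$, form consecutive blocks $K=\{k,\dots,k+\ell_k-1\}$ as long as the first index satisfies $t_k>\tau$. These disjoint blocks cover $\{j\ge1:t_j>\tau\}$. Fix one and write $\ell=\ell_k\le L$. By (1.3) and the minimality of $\ell$,
$$\sum_{h\in K}b_h\ge\frac{t_k}{2\ell},\qquad t_h\ge\frac{t_k}2\quad(h\in K).$$
Choose $i\in K$ with $\|z_i\|$ least. For $j\in K$, we obtain
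$$\|z_i\|^2\le\frac{2\ell}{t_k}\sum_{h\in K}b_h\|z_h\|^2,\qquad\|z_j-z_i\|^2\le\frac{2\ell}{t_k}\sum_{h\in K}t_h\|z_{h-1}-z_h\|^2 .$$
Since $t_j\le t_k$, it follows that
$$t_j\|z_j\|^2\le4\ell\sum_{h\in K}\bigl(b_h\|z_h\|^2+t_h\|z_{h-1}-z_h\|^2\bigr).$$
Sum over $j\in K$ and then over the blocks. $\square$

**Lemma 2.4** *For all $x\in H$,*
$$\Bigl\|\sum_{j\ge1}c_ju_j(x)-(x-Wx)\Bigr\|^2\le\theta\,\mathcal E(z(x)).$$

*Proof* The numbers $b_j'=c_j-c_{j+1}$, $j\ge0$, have sum one and satisfy $0\le b_j'\le b_j/(1-\tau)$. Summation by parts and $\sum_jb_jz_j(x)=0$ give
$$\sum_{j\ge1}c_ju_j(x)-(x-Wx)=Wx-\sum_{j\ge0}b_j'T_jx=\sum_{j\ge0}(b_j-b_j')z_j(x).$$
Apply the Cauchy–Schwarz inequality, noting that
$$\sum_{b_j>0}\frac{(b_j-b_j')^2}{b_j}=\sum_{b_j>0}\frac{(b_j')^2}{b_j}-1\le\frac1{1-\tau}-1=\theta.\qquad\square$$

For an orbit $x_n=W^nx_0$, write
$$R=\|x_0\|,\qquad\gamma_n=\|x_n-x_{n+1}\|,\qquad e_n=\|x_n\|^2-\|x_{n+1}\|^2 .$$
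Then $e_n\ge0$, $\sum_ne_n\le R^2$, the sequence $\{\gamma_n\}$ is non-increasing, and $\gamma_0\le2t_1R\le2R$. Finally, put
$$\Gamma(x,y)=\sum_{j\ge1}c_j\langle u_j(y),T_jx-T_jy\rangle,\qquad G_n=\Gamma(x_{n-1},x_n).$$

**Lemma 2.5** *For $n\ge1$,*
$$\gamma_n^2\le2G_n+\theta e_n+4L\sqrt{e_n(\gamma_{n-1}^2-\gamma_n^2)}. \tag{2.2}$$

*Proof* Let $w=z(x_{n-1})-z(x_n)$. Lemma 2.2 yields
$$\sum_{j\ge1}t_j\|u_j(x_n)\|^2\le\mathcal E(z(x_n))\le e_n,\qquad\mathcal E(w)\le\gamma_{n-1}^2-\gamma_n^2 .$$
Since $T_jx_{n-1}-T_jx_n=(x_n-x_{n+1})+w_j$, Lemmas 2.4 and 2.3 give
$$\begin{aligned}G_n&=\Bigl\langle\sum_{j\ge1}c_ju_j(x_n),x_n-x_{n+1}\Bigr\rangle+\sum_{j\ge1}c_j\langle u_j(x_n),w_j\rangle\\&\ge\gamma_n^2-\gamma_n\sqrt{\theta e_n}-2L\sqrt{e_n(\gamma_{n-1}^2-\gamma_n^2)}.\end{aligned}$$
Now use $2\gamma_n\sqrt{\theta e_n}\le\gamma_n^2+\theta e_n$. $\square$

## 3 Rates and worked examples

### 3.1 Rates

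**Theorem 3.1** *Let $\{b_j\}$ be a weight sequence, and define $\rho_n$ by (1.4).*

*(a) If every $B_j$ is a subdifferential on $H$ and $p\in F(W)$, then*
$$\|W^{n+1}x-W^nx\|\le11\rho_n\|x-p\|\qquad(x\in H,\ n\ge1).$$

*(b) There is a family of subdifferentials on a separable Hilbert space, with linear resolvents, such that*
$$\|W^{n+1}-W^n\|\ge\rho_n/300\qquad(n\ge1).$$
*For any one prescribed $n$, the space $\mathbb R^4$ suffices.*

*Proof* We proceed in five steps. For (a), Lemma 2.1 allows us to assume that $p=0$ and $B_j=\partial f_j$ with $f_j\ge0=f_j(0)$. Take $x_0=x$.

*Step 1. For every $\tau\in(0,1)$ and $n\ge1$,*
$$S:=\sum_{i=1}^ni\gamma_i^2\le(52L^2+2\theta n)R^2. \tag{3.1}$$

Put $\Phi_i=\sum_{j\ge1}c_jf_j(T_jx_i)$. The subgradient inequality and Lemma 2.2 give
$$G_i\le\Phi_{i-1}-\Phi_i,\qquad0\le\Phi_i\le M(x_i,0)\le e_i/2 .$$
Hence $2\sum_{i=1}^niG_i\le2\sum_{i=0}^{n-1}\Phi_i\le R^2$. Moreover,
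$$4Li\sqrt{e_i(\gamma_{i-1}^2-\gamma_i^2)}\le24L^2e_i+\frac{i^2}6(\gamma_{i-1}^2-\gamma_i^2)$$
and
$$\sum_{i=1}^ni^2(\gamma_{i-1}^2-\gamma_i^2)\le\sum_{i=0}^{n-1}(2i+1)\gamma_i^2\le4R^2+3S.$$
Multiplying (2.2) at the index $i$ by $i$ and summing, we find
$$S\le\Bigl(1+\theta n+24L^2+\frac23\Bigr)R^2+\frac S2 .$$
This implies (3.1), since $L\ge1$.

*Step 2. Assertion (a) holds.*

Fix $n$ and write $\rho=\rho_n$. If $t_1\le2\rho$, then $\gamma_n\le2t_1R\le4\rho R$.

Suppose that $t_1>2\rho$, so that $\rho<1/2$. The term $k=1$ in (1.4) is at least $\min\{t_1,1/n\}$. Thus $\rho\ge1/n$. Choose $\tau$ so that $\theta=2n\rho^2$. Then $\theta\ge2\rho$ and $\tau\ge2\rho/(1+2\rho)\ge\rho$.

If $t_k>\tau$, the first and third entries of the minimum in (1.4) exceed $\rho$. The second entry must then be at most $\rho$. We have therefore arranged that
$$L\le n\rho_n,\qquad\theta=2n\rho_n^2. \tag{3.2}$$
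Since $S\ge n^2\gamma_n^2/2$, (3.1) gives $\gamma_n^2\le112\rho^2R^2$, which proves (a).

*Step 3. Construction of the examples.*

Fix $n,k\ge1$ with $t=t_k>0$, and put
$$\ell=\ell_k,\qquad r=\min\left\{t,\frac\ell n,\sqrt{\frac t{(1-t)n}}\right\},\qquad s=\frac r{200t}\le\frac1{200}.$$
On $\mathbb C^2=\mathbb R^4$ we construct complex-linear proximal mappings for which $W$ has an eigenvalue $\lambda$ with
$$|1-\lambda|\ge ts,\qquad|\lambda|^2\ge1-\frac1{2n}. \tag{3.3}$$
Every $Q_j$ not specified below is the identity.

If $\ell\le2$, take $Q_k=(1-s)I$, the proximal mapping of $\frac{s}{2(1-s)}\|\cdot\|^2$. Then $\lambda=1-ts$ satisfies (3.3), because $ts\le1/(100n)$.

Let $\ell\ge3$ and $m=\ell-1$. The minimality in (1.3) gives
$$\sum_{h=0}^{m-1}b_{k+h}<\frac t{2m}. \tag{3.4}$$
We project around a closed loop of complex lines. The resulting rotation is Pancharatnam's phase [18]; compare the numerical ranges of finite products in [10]. Put
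$$v_h=\bigl(\sqrt{1-s},\ \sqrt s\,e^{2\pi\mathrm ih/m}\bigr),\qquad0\le h\le m,$$
and let $Q_{k+h}$ be the orthogonal projection onto $\mathbb Cv_h$.

Write $(\cdot|\cdot)$ for the Hermitian product, linear in its first argument. Then $v_m=v_0$ and
$$a:=(v_h|v_{h+1})=1-s+se^{-2\pi\mathrm i/m},\qquad T_{k+h}x=a^h(x|v_0)v_h .$$
Consequently,
$$Wx=(1-t)x+(x|v_0)w,\qquad w=\sum_{h=0}^{m-1}b_{k+h}a^hv_h+t_{k+m}a^mv_0 .$$
Thus $W$ has the eigenvalue $\lambda=1-t+(w|v_0)=\lambda_0+\varepsilon$, where
$$\lambda_0=1-t+ta^m,\qquad\varepsilon=\sum_{h=0}^{m-1}b_{k+h}\bigl(a^h(v_h|v_0)-a^m\bigr).$$

*Step 4. This eigenvalue satisfies (3.3).*

We have $|a|\le1$ and
$$\frac{4s}m\le|1-a|=2s\sin\frac\pi m\le\frac{2\pi s}m .$$
Hence $|a^h-a^{h'}|\le2\pi s$ for $0\le h,h'\le m$. Also $|(v_h|v_0)-1|\le2s$. By (3.4), $|\varepsilon|\le5ts/m$. Next,
$$|1-a^m|=|1-a|\,\Bigl|\sum_{h=0}^{m-1}a^h\Bigr|\ge4s(1-2\pi s)\ge\frac72s .$$
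As $m\ge2$, we get $|1-\lambda|\ge\frac72ts-\frac52ts=ts$.

For the modulus, note that
$$|a|^2=1-4s(1-s)\sin^2(\pi/m)\ge1-40s/m^2,$$
so $|a^m|^2\ge1-40s/m$. Therefore
$$|\lambda_0|^2=1-t+t|a^m|^2-t(1-t)|1-a^m|^2\ge1-\frac{40ts}m-40t(1-t)s^2 .$$
Using $|\lambda_0|\le1$, $m\ge2\ell/3$ and the definition of $s$, we conclude that
$$|\lambda|^2\ge1-\frac{50ts}m-40t(1-t)s^2\ge1-\frac3{8n}-\frac1{1000n}\ge1-\frac1{2n}.$$

*Step 5. Assertion (b) holds.*

By (3.3) and Bernoulli's inequality,
$$\|W^{n+1}-W^n\|\ge|\lambda|^n|1-\lambda|\ge\frac r{200\sqrt2}\ge\frac r{300}. \tag{3.5}$$
For each $n$, choose $k$ attaining (1.4), and take the Hilbert direct sum of the resulting examples. The convex functions involved are non-negative and vanish at zero. For each $j$, their sum over the components is thus proper, convex and lower semicontinuous, and its proximal mapping acts componentwise. This single family satisfies (b) for all $n$. $\square$

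**Corollary 3.2** *For a weight sequence, the following are equivalent.*

1. *Condition (1.5) holds.*
2. *The numbers $\ell_k$ are bounded.*
3. *For every family of subdifferentials on a Hilbert space with $F(W)\ne\emptyset$, every orbit satisfies $\|x_{n+1}-x_n\|=o(1/n)$.*
4. *For every sequence of orthogonal projections $Q_j$ on a separable Hilbert space, every orbit satisfies $\|x_{n+1}-x_n\|=O(1/n)$.*

*Under (1.5), the orbits in statement 3 satisfy*
$$\sum_{n\ge1}n\|x_{n+1}-x_n\|^2\le52d^2\|x_0-p\|^2\qquad(p\in F(W)). \tag{3.6}$$

*Proof* Condition (1.5) gives $\ell_k\le d$. Conversely, if all $\ell_k$ are at most an integer $K$, then $t_{k+K}\le(1-\frac1{2K})t_k$. Iterating gives (1.5) with $d=2K^2$.

Under (1.5), let $\tau\to0$ and then $n\to\infty$ in (3.1) to obtain (3.6). Statement 3 follows, since
$$n^2\gamma_n^2\le4\sum_{n/2\le i\le n}i\gamma_i^2\to0.$$
Clearly statement 3 implies statement 4.

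Finally, suppose that the $\ell_k$ are unbounded. For each $k$ with $\ell_k\ge3$, choose $n_k$ so large that $r=\ell_k/n_k$ in Step 3. That example consists of orthogonal projections. By (3.5), the direct sum of these examples satisfies
$$n_k\|W^{n_k+1}-W^{n_k}\|\ge\ell_k/300 .$$
The uniform boundedness principle now supplies an orbit that violates statement 4. $\square$

Convex functions were used only to estimate the sums of the $G_i$. For angle-bounded operators, repeated bisection of the time interval serves this purpose, as in the construction of Young's integral.

**Theorem 3.3** *Let $\{b_j\}$ be a weight sequence. Suppose that all $B_j$ are maximal monotone on $H$ and $\sigma$-angle-bounded with the same $\sigma\ge1$, and let $p\in F(W)$. Then*
$$\|W^{n+1}x-W^nx\|\le2000\Bigl(\rho_n+\frac\sigma n\Bigr)\|x-p\|\qquad(x\in H,\ n\ge1).$$

*Proof* By Lemma 2.1, assume that $p=0$ and $0\in B_j0$. Take $x_0=x\ne0$ and fix $\tau\in(0,1)$.

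*Step 1. If $h$ is a power of two and $1\le h\le\nu$, then*
$$2\nu\gamma_{4\nu}^2\le2\sigma h\gamma_\nu^2+\frac{\sigma R^2}h+\theta R^2+4LR\gamma_\nu. \tag{3.7}$$

For any $v,y,w\in H$, (1.1) gives
$$\Gamma(v,y)+\Gamma(y,w)-\Gamma(v,w)=\sum_{j\ge1}c_j\langle u_j(w)-u_j(y),T_jy-T_jv\rangle\le\sigma M(v,w).$$
In particular, taking $w=0$ gives $\Gamma(v,y)\le\sigma M(v,0)$. Put
$$\Lambda_h(i)=G_{i+1}+\dots+G_{i+h}-\Gamma(x_i,x_{i+h}),\qquad V_h=\sum_{i\ge\nu}\Lambda_h(i)_+ .$$
Then $V_1=0$ and
$$\Lambda_{2h}(i)\le\Lambda_h(i)+\Lambda_h(i+h)+\sigma M(x_i,x_{i+2h}).$$
Telescoping Lemma 2.2 yields
$$\sum_{i\ge\nu}M(x_i,x_{i+2h})\le\tfrac12\|x_\nu-x_{\nu+2h}\|^2\le2h^2\gamma_\nu^2 .$$
Thus $V_{2h}\le2V_h+2\sigma h^2\gamma_\nu^2$, and induction gives $V_h\le\sigma h^2\gamma_\nu^2$. Since $\sum_iM(x_i,0)\le R^2/2$, we obtain
$$\sum_{i\ge\nu}(G_{i+1}+\dots+G_{i+h})_+\le\sigma h^2\gamma_\nu^2+\sigma R^2/2 .$$

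Sum (2.2) over the indices $i+1,\dots,i+h$, and then over $i\ge\nu$. Each index occurs at most $h$ times, and each index from $\nu+h$ onward occurs exactly $h$ times. With the Cauchy–Schwarz inequality, this gives
$$h\sum_{i\ge\nu+h}\gamma_i^2\le2\sigma h^2\gamma_\nu^2+\sigma R^2+h(\theta R^2+4LR\gamma_\nu).$$
The left-hand side is at least $2h\nu\gamma_{4\nu}^2$, which proves (3.7).

*Step 2. With $\delta_\nu=(L+\sigma)/\nu+\sqrt{\theta/\nu}$, one has $\gamma_\nu\le704\delta_\nu R$ for all $\nu\ge1$.*

Let $C=176$, and note that $\delta_{4\nu}\ge\delta_\nu/4$. We first prove $\gamma_\nu\le C\delta_\nu R$ when $\nu$ is a power of four. It is clear for $\nu=1$. Assume it for $\nu$.

If $C\delta_\nu\ge8$, then $\gamma_{4\nu}\le2R\le C\delta_{4\nu}R$. Otherwise choose a power of two $h\ge1$ with
$$\frac4{C\delta_\nu}<h\le\frac8{C\delta_\nu}\le\nu .$$
Since $\sigma,L\le\nu\delta_\nu$ and $\theta\le\nu\delta_\nu^2$, (3.7) gives
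$$2\gamma_{4\nu}^2\le(16C+C/4+1+4C)\delta_\nu^2R^2\le22C\delta_\nu^2R^2=2(C\delta_\nu R/4)^2 .$$
This closes the induction. By monotonicity of $\gamma_\nu$, passing to arbitrary $\nu$ costs a factor of at most four.

*Step 3. The asserted bound holds.*

If $t_1\le2\rho_n$, then $\gamma_n\le4\rho_nR$. Otherwise choose $\tau$ as in (3.2). Then $\delta_n\le(1+\sqrt2)\rho_n+\sigma/n$, and Step 2 applies. $\square$

*Remark 3.4* Some restriction on the operators is necessary. Let $0<b_0<1$. For arbitrary maximal monotone operators, Lemmas 2.1 and 2.2 give $b_0\gamma_n^2\le e_n$, and hence the classical bound $\gamma_n\le R/\sqrt{b_0(n+1)}$.

The usual rotation example shows that this order is sharp for every such weight sequence. On $\mathbb C$, take $B_1x=\mathrm in^{-1/2}x$ and $B_j=0$ for $j\ge2$. Then $W$ is multiplication by
$$\lambda=\frac{1+\mathrm ib_0n^{-1/2}}{1+\mathrm in^{-1/2}},$$
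and $|\lambda^n(1-\lambda)|\ge(1-b_0)/\sqrt{2en}$.

*Remark 3.5* Theorem 3.1 differs from the finite-product results [8–12] in three respects: the factors may be nonlinear, the products may have unbounded length, and the dependence on the weights is determined up to absolute constants. For powers of one Ritt operator, all weights preserve the Ritt property [13, 14]. For partial products of varying orthogonal projections, Corollary 3.2 shows that exactly the weights satisfying (1.5) always produce a Ritt operator.

### 3.2 Worked examples

**Corollary 3.6** *For subdifferentials on Hilbert spaces with $F(W)\neq\emptyset$, the worst case of $\|x_{n+1}-x_n\|/\|x_0-p\|$ has the orders in Table 1 for $n\ge2$. The constants are absolute in rows 1, 4 and 5, and depend on the weights in rows 2 and 3.*

**Table 1** Sharp worst-case orders

| Row | Weights | Order |
|---|---|---|
| 1 | $b_j=2^{-j-1}$, as in [1] | $1/n$ |
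| 2 | $t_k=\exp(-k^\beta)$, $0<\beta<1$ | $(\log n)^{(1-\beta)/(2\beta)}/n$ |
| 3 | $b_j\asymp(j+1)^{-1-\alpha}$, $\alpha>0$ | $n^{-(2\alpha+1)/(2\alpha+2)}$ |
| 4 | $b_m=1$ | $\min\{1,m/n\}$ |
| 5 | $b_1=\dots=b_m=1/m$ | $\min\{1,\sqrt m/n\}$ |

*Proof* By Theorem 3.1, it suffices to evaluate (1.4). In row 1, $\ell_k=1$, and $k=1$ gives $\rho_n=1/n$.

In row 2, $1-t_{k+\ell}/t_k\asymp\min\{1,\ell k^{\beta-1}\}$ for $\ell\le k$. Hence $\ell_k\asymp k^{(1-\beta)/2}$. Indices with $k^\beta\ge\log n$ contribute at most $t_k\le1/n$, and the others contribute at most $\ell_k/n$. For large $n$, the choice $k=\lfloor(\frac12\log n)^{1/\beta}\rfloor$ gives the matching lower bound.

In row 3, $t_k\asymp k^{-\alpha}$ and $t_k-t_{k+\ell}\asymp\ell t_k/k$ for $\ell\le k$. Hence $\ell_k\asymp\sqrt k$ and
$$\rho_n\asymp\max_k\min\{k^{-\alpha},\ k^{1/2}n^{-1},\ k^{-\alpha/2}n^{-1/2}\}.$$
The last two entries balance at $k\asymp n^{1/(1+\alpha)}$, where the first is at least of the same order.

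In rows 4 and 5, $t_1=1$ and $\ell_1$ is the largest of the $\ell_k$. It equals $m$ and $\lceil\sqrt{m/2}\,\rceil$, respectively. $\square$

*Remark 3.7* No upper bound on the size of positive weights can replace (1.5). Given any positive numbers $\epsilon_j$, choose $0<b_j\le\epsilon_j$ for $j\ge1$, with sum less than one and constant on each block $2^i\le j<2^{i+1}$. Let $b_0$ be the remaining mass. For $k=2^i$ we have $t_k\ge kb_k$, so $\ell_k\ge\sqrt{k/2}$. By Corollary 3.2, the rate $O(1/n)$ fails for some family of orthogonal projections.

## 4 Applications

In this section all weights are positive and $\{b_j\}$ satisfies (1.5). We use the standard fact [3] that a sequence converges weakly to a point of a non-empty set if its distance to each point of the set is non-increasing and all its weak cluster points lie in the set.

### 4.1 Convex minimization problems

**Theorem 4.1** *Let $g_i,f_j$, $i,j\ge1$, be proper convex lower semicontinuous functions on $H$ with a common minimizer. In (1.2), take $A_i=\partial g_i$, $B_j=\partial f_j$ and any positive $a_i$ with $\sum_{i\ge0}a_i=1$. Let $\{b_j\}$ be a positive weight sequence satisfying (1.5). Then the sequence $x_{n+1}=WUx_n$ converges weakly to a common minimizer, $\|x_{n+1}-x_n\|=o(1/n)$, and*
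$$\sum_{i\ge1}a_i\bigl(g_i(\operatorname{prox}_{g_i}x_n)-\min g_i\bigr)+\sum_{j\ge1}t_j\bigl(f_j(T_jUx_n)-\min f_j\bigr)=o(1/n). \tag{4.1}$$

*Proof* Translate a common minimizer to zero. By Moreau's theorem [5], the proximal mappings are exactly the non-expansive gradients of convex functions on $H$. Normalize the potentials of $I$ and of the $\operatorname{prox}_{g_i}$ to vanish at zero. Their weighted series and the series of their gradients converge uniformly on bounded sets. Hence $U$ is a proximal mapping.

Now $WU$ is the composite operator of $U,Q_1,Q_2,\dots$ with weights $0,b_0,b_1,\dots$. These satisfy (1.5) with $d+1$ in place of $d$. Corollary 3.2 gives $\|x_{n+1}-x_n\|=o(1/n)$, and so
$$\|x_n\|^2-\|x_{n+1}\|^2\le2\|x_0\|\,\|x_{n+1}-x_n\|=o(1/n).$$
Denote the left-hand side of (4.1) by $\Delta_n$. Convexity of $\|\cdot\|^2$, the subgradient inequality and Lemma 2.2 give
$$\|x_n\|^2-\|x_{n+1}\|^2\ge2\Delta_n+\sum_{i\ge1}a_i\|x_n-\operatorname{prox}_{g_i}x_n\|^2+\sum_{j\ge1}t_j\|u_j(Ux_n)\|^2 .$$
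This proves (4.1). It also shows that $\operatorname{prox}_{g_i}x_n-x_n\to0$ and $T_jUx_n-x_n\to0$ for all $i,j$. By weak lower semicontinuity, every weak cluster point is a common minimizer. Since $WU$ is non-expansive and fixes every common minimizer, weak convergence follows. $\square$

### 4.2 Variational inequalities

Let $C_j\subset H$ be non-empty, closed and convex, and let $S_j:C_j\to H$ be monotone and hemicontinuous. We seek $p\in\bigcap_jC_j$ such that
$$\langle v-p,S_jp\rangle\ge0\qquad(v\in C_j,\ j\ge1). \tag{4.2}$$
Consider the algorithm
$$\begin{cases}x_0\in H,\qquad y_{n,0}=x_n,\\ y_{n,j}\in C_j,\quad\langle v-y_{n,j},\,S_jy_{n,j}+y_{n,j}-y_{n,j-1}\rangle\ge0\quad(v\in C_j,\ j\ge1),\\ x_{n+1}=\sum_{j\ge0}b_jy_{n,j}.\end{cases} \tag{4.3}$$

**Theorem 4.2** *Suppose that all $S_j$ are $\sigma$-angle-bounded, that (4.2) has a solution $p$, and that $\{b_j\}$ is a positive weight sequence satisfying (1.5). Then $\{x_n\}$ converges weakly to a solution of (4.2), and for $n\ge1$,*
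$$\|x_{n+1}-x_n\|\le\frac{2000(d+\sigma)}n\|x_0-p\|,\qquad\sum_{j\ge1}t_j\|y_{n,j-1}-y_{n,j}\|^2\le\frac{4000(d+\sigma)}n\|x_0-p\|^2 .$$

*Proof* Let $N_{C_j}$ be the normal cone operator of $C_j$. By Rockafellar's theorem [20], $B_j=S_j+N_{C_j}$ is maximal monotone. Its zeros solve the $j$th inequality in (4.2), and $y_{n,j}=T_jx_n$. Adding (1.1) for the two summands shows that $B_j$ is $\sigma$-angle-bounded.

Theorem 3.3 and $\rho_n\le d/n$ give the first bound. By Lemma 2.2, the sum in the second is at most
$$\|x_n-p\|^2-\|x_{n+1}-p\|^2\le2\|x_0-p\|\,\|x_{n+1}-x_n\|.$$
For each $j$, the vectors $y_{n,j-1}-y_{n,j}\in B_jy_{n,j}$ therefore tend to zero, and $y_{n,j}-x_n\to0$. Maximal monotone graphs are sequentially weak–strong closed [3], so all weak cluster points solve (4.2). Weak convergence follows as before. $\square$

### 4.3 Conditional expectations

The next statement is an $L^2$ counterpart, for infinite combinations, of the almost everywhere convergence theorems in [8, 12].

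**Theorem 4.3** *Let $Q_1,Q_2,\dots$ be conditional expectations on a probability space, and let the weight sequence $\{b_j\}$ satisfy (1.5). Then $W^nf$ converges almost everywhere for every $f\in L^2$.*

*Proof* We follow Stein's square function argument [19]. The $Q_j$ are orthogonal projections in $L^2$. With $D_i=W^if-W^{i-1}f$, (3.6) shows that $\sum_ii|D_i|^2<\infty$ almost everywhere. We have
$$W^nf-\frac1{n+1}\sum_{i=0}^nW^if=\frac1{n+1}\sum_{i=1}^niD_i .$$
By the Cauchy–Schwarz inequality, the upper limit of the absolute value of the right-hand side is at most $(\sum_{i\ge K}i|D_i|^2)^{1/2}$ for every $K$. It is therefore zero almost everywhere. Since $W$ is a linear contraction of both $L^1$ and $L^\infty$, its Cesàro averages converge almost everywhere by the Dunford–Schwartz theorem [21]. $\square$
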